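# Dimension-Free Out-of-Distribution Generalization on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperspherical methods for out-of-distribution (OOD) generalization are justified by showing that they reduce intra-class variation, a quantity that compares environments through one-dimensional projections. The general bounds that convert variation into OOD error have exponents that vanish as the embedding dimension grows. We show that the softmax cross-entropy used by HYPO avoids this deterioration. At temperature $\tau$, its OOD error is at most a constant times the variation over all environments, and the constant is independent of the dimension, the number of classes and the prototypes. As $\tau\to0$, the best such constant is $\exp(\Theta(\tau^{-2}))$. We also determine its logarithm, up to absolute factors, for every number of classes $C\ge3$. The main step is a result of independent interest: on a Euclidean ball, the Barron norm of log-sum-exp is bounded independently of the dimension and of the number of terms.

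## 1 Introduction

A classifier trained in a few environments is usually deployed in others. One way to prepare for this is to learn features whose class-conditional distributions agree across environments. HYPO (Bai et al., 2024) does so by placing features on the unit sphere and training them with a softmax loss against class prototypes. Its analysis shows that alignment with the prototypes gives small *intra-class variation*: within each class, every one-dimensional projection of the feature has nearly the same law in all training environments.

To pass from variation to OOD error, that analysis appeals to Ye et al. (2021). Their bound is a power of the variation whose exponent decays like $d^{-2}$ in the embedding dimension $d$, and HYPO uses $d=128$ or $512$. Some decay is unavoidable for general Lipschitz losses, because projections say little about a high-dimensional distribution (Niles-Weed & Shkrob, 2026). However, HYPO uses one specific loss, which raises a question:

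> **RQ:** How much can the HYPO loss differ between environments whose intra-class variation is small? Must the answer get worse with the dimension or with the number of classes?

**A linear bound.** We prove that the difference is at most a constant times the variation, where the constant depends only on the temperature (Theorem 4.2). No assumption is made on the feature distributions or on the arrangement of the prototypes. The bound follows from an exact Fourier representation of log-sum-exp whose size is independent of the dimension and the number of terms (Theorem 4.1).

**Optimality.** The best constant is $\exp(\Theta(\tau^{-2}))$. This growth already occurs for simplex prototypes, which minimize HYPO's separation loss, with $O(\tau^{-2})$ classes and dimensions (Theorem 4.3). Adding classes makes the worst case worse until there are about $\tau^{-2}$ of them, and then the effect saturates (Theorem 4.4).

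## 2 Problem Setup

A feature map $h$ sends inputs to the unit sphere $S^{d-1}$. There are $C$ classes, with prototypes $\mu_1,\dots,\mu_C\in S^{d-1}$. The loss of an embedding $z$ with label $y$ is

$$
\ell_y(z)=-\log\frac{\exp(\mu_y^\top z/\tau)}{\sum_{j=1}^C\exp(\mu_j^\top z/\tau)} .
$$

This is the data-dependent part of the HYPO objective. The separation term involves only the prototypes, so it is the same in every environment.

Let $\mathcal E_{\rm avail}\subset\mathcal E_{\rm all}$ be the training environments and all environments. Let $P^{e,y}$ be the law of the embedding in environment $e$ and class $y$. Following Ye et al. (2021) and Bai et al. (2024), we take the classes to be balanced.

**Definition 2.1 (OOD error).** With $\mathcal R^e=\frac1C\sum_y\mathbb E_{P^{e,y}}\ell_y$, put

$$
\mathrm{err}=\sup_{e\in\mathcal E_{\rm all}}\mathcal R^e-\sup_{e\in\mathcal E_{\rm avail}}\mathcal R^e .
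$$

**Definition 2.2 (Intra-class variation).** Write $P_\theta$ for the law of $\theta^\top z$ under $P$, and put

$$
\mathsf W(P,Q)=\sup_{\theta\in S^{d-1}}W_1(P_\theta,Q_\theta),\qquad
\mathsf T(P,Q)=\sup_{\theta\in S^{d-1}}\mathrm{TV}(P_\theta,Q_\theta).
$$

The variation of $h$ over $\mathcal E$ is $\mathcal V^{\sup}(h,\mathcal E)=\max_y\sup_{e,e'\in\mathcal E}\mathsf W(P^{e,y},P^{e',y})$.

Bai et al. use $\mathsf W$, whereas the upper bounds of Ye et al. use $\mathsf T$. Some assumption must link the unseen environments to the training ones. The learnability assumption of Ye et al. supplies an increasing *expansion function* $s$ with

$$
\mathcal V^{\sup}(h,\mathcal E_{\rm all})\le s\big(\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\big). \tag{1}
$$

**Definition 2.3 (Transfer constant).** $K(C,\tau)$ is the least $K$ such that

$$
|\mathbb E_P\ell_y-\mathbb E_Q\ell_y|\le K\,\mathsf W(P,Q)
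$$

for every $d$, every choice of at most $C$ prototypes, every label $y$, and all distributions $P,Q$ on $S^{d-1}$.

Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences.

## 3 Motivation of the Analysis

The existing link between variation and error is the following.

**Theorem 3.1 (Ye et al., 2021, Theorems 4.1 and 4.2, informal).** *Suppose the loss is bounded and the problem is learnable, with variation measured by $\mathsf T$. If the class-conditional features have densities in $L^2(\mathbb R^d)$ that satisfy moment and smoothness conditions of order $\alpha$, then*

$$
\mathrm{err}=O\Big(s\big(\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\big)^{\alpha^2/(\alpha+d)^2}\Big).
$$

*If instead the classifier is linear and the loss is a sum of functions of single logits, the exponent is $1$.*

**Remarks.** Neither part covers HYPO. A distribution on the sphere has no density in $\mathbb R^d$, and the softmax denominator couples all the logits. Moreover, Bai et al. bound $\mathsf W$, which does not control $\mathsf T$.

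One could use only the fact that $\ell_y$ is Lipschitz and pass through the full Wasserstein distance. On the unit ball, the optimal comparison has exponent $2/(d+2)$ (Bobkov & Götze, 2024; Niles-Weed & Shkrob, 2026). One could also use smoothness and Fourier inversion. This shows that $K(C,\tau)$ is finite, but the resulting bound grows with $C$. A uniform bound requires the particular structure of the softmax.

## 4 Main Results

### 4.1 From Low Variation to Low OOD Error

**Theorem 4.1 (Fourier representation of log-sum-exp).** *Let $\beta>0$, let $\mu_1,\dots,\mu_C\in\mathbb R^d$ have norm at most $1$, and let $b_1,\dots,b_C\in\mathbb R$. There are a number $a_0$ and a complex measure $m$ on $\mathbb R^d$ such that*

$$
\log\sum_{j=1}^Ce^{\beta\mu_j^\top z+b_j}=a_0+\int e^{i\xi^\top z}\,m(d\xi)\qquad\text{for all }|z|\le1,
$$

*and*

$$
\int d|m|\le c\,e^{c\beta^2},\qquad \int|\xi|\,d|m|\le c\,\beta\,e^{c\beta^2}.
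$$

**Theorem 4.2 (OOD error upper bound).** *For all $d,C,\tau$, all prototypes and labels, and all distributions $P,Q$ on $S^{d-1}$,*

$$
|\mathbb E_P\ell_y-\mathbb E_Q\ell_y|\le c\,e^{c/\tau^2}\min\{\tau^{-1}\mathsf W(P,Q),\ \mathsf T(P,Q)\}.
$$

*Consequently $\mathrm{err}\le c\,\tau^{-1}e^{c/\tau^2}\,\mathcal V^{\sup}(h,\mathcal E_{\rm all})$, and under (1),*

$$
\mathrm{err}\le c\,\tau^{-1}e^{c/\tau^2}\,s\big(\mathcal V^{\sup}(h,\mathcal E_{\rm avail})\big).
$$

**Implications.** The last inequality takes as input exactly the quantity bounded in Theorem 6.1 of Bai et al. (2024), so the two results can be chained. The number of terms in Theorem 4.1 is arbitrary, so the bound is unchanged if a fixed bank of negative samples of any size is added to the denominator.

Theorem 4.1 also gives an approximation result. By Barron (1993), a representation with $\int|\xi|\,d|m|\le B$ yields, for any distribution on the ball, a one-hidden-layer sigmoidal network with $n$ units and mean squared error at most $4B^2/n$. Thus the width needed to approximate log-sum-exp is bounded independently of $d$ and $C$.

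### 4.2 The Role of Temperature and the Number of Classes

**Theorem 4.3 (Lower bound for simplex prototypes).** *Let $k\ge2$ be even, and suppose that $R=1/(\tau\sqrt k)\ge16$. Let $C=k+1$ and $d=2C$, and let the prototypes form a simplex equiangular tight frame. Then there are distinct distributions $P,Q$ on $S^{d-1}$ with*

$$
|\mathbb E_P\ell_C-\mathbb E_Q\ell_C|\ge(c\log R)^{k-1}\max\{\tau^{-1}\mathsf W(P,Q),\ \mathsf T(P,Q)\}.
$$

For small $\tau$, taking $k$ to be a small constant multiple of $\tau^{-2}$ makes the factor at least $e^{c/\tau^2}$. The exponential growth in Theorems 4.1 and 4.2 is therefore necessary, for both distances. By the symmetry of the simplex, the pair can be copied to every class. This gives a problem with two environments in which $\mathrm{err}\ge e^{c/\tau^2}\,\mathcal V^{\sup}(h,\mathcal E_{\rm all})>0$.

**Theorem 4.4 (Size of the transfer constant).** *There is an absolute $\tau_0>0$ such that, for all $\tau\le\tau_0$ and $C\ge3$,*

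$$
\log\big(\tau K(C,\tau)\big)\asymp n\log\log\frac{16}{n\tau^2},\qquad n=\min\{C,\tau^{-2}\}.
$$

*The implied constants are absolute.*

Theorems 4.1 and 4.2 are proved in Appendix A, Theorem 4.3 in Appendix B, and Theorem 4.4 in Appendix C.

## 5 Why Do the Dimension and the Number of Classes Disappear?

A Taylor expansion cannot prove Theorem 4.1 at low temperature. The partition function can have complex zeros at distance $O(\tau)$ from the origin, so the series need not converge on the ball (see Sao, 2026).

We use an exact finite expansion with one term for each set $I$ of classes. If $|I|=k$, the term is an integral of a $k$-th mixed derivative over a $k$-dimensional subspace. The key property is that only a ball of radius about $\beta=1/\tau$ contributes. That ball has volume about $(c\beta/\sqrt k)^k$, which peaks at $e^{\Theta(\beta^2)}$ and then decays. The ambient dimension plays no role.

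The mixed derivative is controlled by the product of the softmax probabilities of the classes in $I$. We must sum these products over $I$, each evaluated at its own worst point. A regret bound for online prediction controls this sum independently of $C$.

Finally, we write log-sum-exp as an average of a similar function over small perturbations of the logits. This supplies the extra derivative needed for the Wasserstein bound.

## 6 Related Works

**Theory for OOD generalization.** The closest works are Ye et al. (2021), who introduced variation and expansion functions, and Bai et al. (2024), who bounded variation by prototype alignment. Theorem 4.2 extends the linear rate of Ye et al. from losses that split over logits to softmax cross-entropy. To our knowledge, no bound uniform in the dimension and the number of classes was known for this loss at every temperature.

**Sliced distances.** The distance $\mathsf W$ is the max-sliced Wasserstein distance. Bobkov & Götze (2024) compared it with $W_1$, Niles-Weed & Shkrob (2026) proved their exponent optimal, and Zighem (2026) obtained sharp exponents for other transport orders. These comparisons treat all Lipschitz test functions at once and necessarily depend on the dimension.

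**Shallow approximation.** The first Fourier moment in Theorem 4.1 is the quantity introduced by Barron (1993). Safran et al. (2019) and Venturi et al. (2022) approximate certain compositions on the ball by shallow networks of size polynomial in $d$, at fixed accuracy. Such approximations leave an additive error, so they do not give a bound that is linear as the variation tends to zero.

**Tools.** Identity (4) below is a version, for a simplicial cone, of the polytope decomposition of Agapito & Godinho (2007, Theorem 4.1). We prove it by a degree argument of the kind used for linear complementarity problems (Cottle et al., 1992). Lemma A.4 combines the sum of Shtarkov (1987) with the regret bound of Zinkevich (2003). The lower bound uses the classical kernel behind Cotlar's inequality (Cotlar, 1955), and is modeled on Hilbert transforms along curves (Stein & Wainger, 1978).

## 7 Conclusion

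The OOD error of the HYPO loss is linear in intra-class variation, with a worst-case constant $\exp(\Theta(\tau^{-2}))$ that depends on nothing but the temperature. We have not optimized the absolute constants, and the upper bound is not numerically useful at $\tau=0.1$. The lower bound concerns the ratio of the loss gap to the variation; in its examples, both can be small. The constant in the exponent remains open.

## A Theoretical Analysis

**Notations.** For a measure $m$, let $\|m\|=\int d|m|$. For $I\subset[C]=\{1,\dots,C\}$, let $\partial_I=\prod_{i\in I}\partial_i$. The unit ball of $\mathbb R^k$ has volume $\kappa_k\le(2\pi e/k)^{k/2}$. When a temperature is present, $\beta=1/\tau$. We put $\phi(t)=\exp(-e^t)$ and $\eta=1/200$. Frullani's integral $\log S=\int_0^\infty(e^{-a}-e^{-aS})\,da/a$ gives

$$
\log\sum_je^{u_j}=\int_{\mathbb R}\Big[\phi(s)-\prod_j\phi(u_j+s)\Big]ds. \tag{2}
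$$

We first prove four lemmas.

**Lemma A.1 (Removing bounded noise).** *There is a random variable $\epsilon\in[0,\eta]$ with $|a\,\mathbb Ee^{ia\epsilon}|\le c$ for all real $a$, such that the following holds. For every $C$ there is a smooth $\Psi:\mathbb R^C\to\mathbb R$ with*

$$
\mathbb E\,\Psi(u+\boldsymbol\epsilon)=\log\sum_je^{u_j},\qquad
|\partial_I\Psi(u)|\le4^k(k-1)!\prod_{i\in I}\frac{e^{u_i}}{\sum_je^{u_j}}\quad(|I|=k\ge1),
$$

*where the coordinates of $\boldsymbol\epsilon$ are independent copies of $\epsilon$.*

*Proof.* Let $X$ be exponential with rate $2$. Put $N=\eta\lfloor X/\eta\rfloor$ and $\epsilon=X-N$. These variables are independent, and $\epsilon$ has density $2e^{-2t}/(1-e^{-2\eta})$ on $[0,\eta)$. This density has bounded variation on $\mathbb R$, which gives the bound on its characteristic function.

Write $v=e^t$, and define

$$
\phi_1(t)=\phi(t)-\tfrac12\phi'(t)=(1+v/2)e^{-v},\qquad \phi_0(t)=\mathbb E\,\phi_1(t+N).
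$$

Since $2e^{-2s}\phi_1(t+s)=-\frac{d}{ds}[e^{-2s}\phi(t+s)]$, we have

$$
\mathbb E\,\phi_0(t+\epsilon)=\mathbb E\,\phi_1(t+X)=\phi(t).
$$

Also $0\le\phi_1\le e^{-v/2}$ and $|\phi_1'|=\frac12v(1+v)e^{-v}\le ve^{-v/2}$. Using $N\ge0$ and $\mathbb Ee^N\le\mathbb Ee^X=2$, we obtain

$$
0\le\phi_0\le e^{-v/2},\qquad|\phi_0'|\le2ve^{-v/2},\qquad 1-\phi_0\le2v.
$$

In the same way, each higher derivative of $\phi_0$ is $O(ve^{-v/2})$. Therefore

$$
\Psi(u)=\int_{\mathbb R}\Big[\phi(s)-\prod_j\phi_0(u_j+s)\Big]ds
$$

converges and is smooth. The expectation identity follows from (2) and independence. Finally, with $S=\sum_je^{u_j}$,

$$
|\partial_I\Psi(u)|\le2^k\prod_{i\in I}e^{u_i}\int_{\mathbb R}e^{ks}\exp(-e^sS/2)\,ds
=4^k(k-1)!\,S^{-k}\prod_{i\in I}e^{u_i}.\qquad\square
$$

For the next two lemmas, let $v_1,\dots,v_C$ be linearly independent vectors in a Euclidean space. Let $G$ be their Gram matrix, let $G_I$ be its principal submatrix on $I$, and write $Vx=(v_j^\top x)_{j\le C}$. Let $E_I$ be the span of $\{v_i:i\in I\}$, and let $\Pi_I$ be the orthogonal projection onto it. For $x\in E_I$, write $x=\sum_{i\in I}\lambda_i(x)v_i$.

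Put $\omega(a,b)=\frac12(\operatorname{sgn}a+\operatorname{sgn}b)$. For smooth $\Phi:\mathbb R^C\to\mathbb R$ and $I\ne\emptyset$, define

$$
T_I(w)=\sqrt{\det G_I}\int_{E_I}(\partial_I\Phi)(Vx)\prod_{i\in I}\omega\big(\lambda_i(x),\,v_i^\top(w-x)\big)\,dx .
$$

Clearly $T_I(w)=T_I(\Pi_Iw)$. For almost every $x$ at which the integrand is nonzero, $\lambda_i(x)\,v_i^\top(w-x)>0$ for all $i\in I$. Summing over $i$ gives $x^\top(\Pi_Iw-x)>0$, and hence

$$
|x|^2+|\Pi_Iw-x|^2\le|\Pi_Iw|^2. \tag{3}
$$

In particular, the integral converges.

**Lemma A.2 (Expansion over sets of classes).** *For every $w$,*

$$
\Phi(Vw)=\Phi(0)+\sum_{I\ne\emptyset}T_I(w).
$$

*Proof.* For $t\in\mathbb R^C$, let $x_I(t)$ be the unique point of $E_I$ with $v_i^\top x_I(t)=t_i$ for all $i\in I$. Put $x_\emptyset(t)=0$ and $u=Vw$. We claim that for almost every $t$,

$$
\prod_{j}\mathbf 1\{t_j>u_j\}=\sum_{I\subset[C]}(-1)^{|I|}\prod_{i\in I}\omega\big(\lambda_i(x_I(t)),u_i-t_i\big)\prod_{j\notin I}\mathbf 1\{t_j>v_j^\top x_I(t)\}. \tag{4}
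$$

For $s\in\{\pm1\}^C$, let $D=\operatorname{diag}(s)$ and define a map on $\mathbb R^C$ by

$$
\Gamma_s(q)=q^++GDq^-,\qquad q^\pm=\max(\pm q,0)\ \text{ coordinatewise}.
$$

If $\Gamma_s(q)=0$, taking the inner product with $Dq^-$ gives $(Dq^-)^\top G\,Dq^-=0$. Thus $q^-=0$, and then $q=0$. The same argument applies to each matrix on the segment from $G$ to the identity. By positive homogeneity and compactness, these matrices define a proper homotopy.

When $G$ is the identity, the $j$-th coordinate of the map is $q_j$ if $s_j=-1$ and $|q_j|$ if $s_j=1$. Hence the Brouwer degree of $\Gamma_s$ is $1$ if every $s_j=-1$, and is $0$ otherwise.

We now compute the degree by counting preimages. On the open orthant whose negative coordinates form the set $I$, the map $\Gamma_s$ is linear, with determinant $\det G_I\prod_{i\in I}(-s_i)$. This orthant contains a preimage of $t$ exactly when

$$
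\operatorname{sgn}\lambda_i(x_I(t))=s_i\quad(i\in I),\qquad t_j>v_j^\top x_I(t)\quad(j\notin I).
$$

Almost every $t$ avoids the images of the coordinate hyperplanes under all the maps $\Gamma_s$, and satisfies $t_j\ne u_j$ for all $j$. For such $t$, the signed count of preimages with $s=\operatorname{sgn}(u-t)$ is the right side of (4), and the degree is the left side. This proves the claim.

By (3), we may cut off $\Phi$ and assume that it has compact support. Multiply (4) by $(-1)^C\partial_{[C]}\Phi(t)$ and integrate. The left side gives $\Phi(u)$. In the term indexed by $I$, integrating over $t_j$ for $j\notin I$ leaves

$$
\int_{\mathbb R^I}(\partial_I\Phi)(Vx_I(t))\prod_{i\in I}\omega\big(\lambda_i(x_I(t)),u_i-t_i\big)\,dt_I .
$$

For $I=\emptyset$ this is $\Phi(0)$. Otherwise it is $T_I(w)$, because $dt_I=\sqrt{\det G_I}\,dx$. $\square$

**Lemma A.3 (Fourier mass of one term).** *Let $|I|=k\ge1$ and $R>0$. There is a measure $m_I$ on $E_I$ such that $T_I(w)=\int e^{i\zeta^\top w}m_I(d\zeta)$ whenever $|\Pi_Iw|\le R$, and*

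$$
\|m_I\|\le\sqrt{\det G_I}\;\kappa_kR^k\sup_{|x|\le R}|(\partial_I\Phi)(Vx)| .
$$

*Proof.* Let $B$ be the ball of radius $R$ in $E_I$. For $s\in\{\pm1\}^I$, put

$$
A_s=\{x\in B:\operatorname{sgn}\lambda_i(x)=s_i\ \forall i\in I\},\qquad
B_s=\{x\in B:\operatorname{sgn}v_i^\top x=s_i\ \forall i\in I\}.
$$

Each family partitions $B$ up to a null set. Let $g(x)=(\partial_I\Phi)(Vx)$. By (3), for $w\in B$,

$$
T_I(w)=\sqrt{\det G_I}\sum_s\Big(\prod_{i\in I}s_i\Big)\big((g\mathbf 1_{A_s})*\mathbf 1_{B_s}\big)(w).
$$

By Plancherel and Cauchy–Schwarz, the convolution of $f_1,f_2\in L^2$ is the Fourier transform of a measure of mass at most $\|f_1\|_2\|f_2\|_2$. It remains to observe that

$$
\sum_s\sqrt{\operatorname{vol}(A_s)\operatorname{vol}(B_s)}\le\operatorname{vol}(B)=\kappa_kR^k.\qquad\square
$$

**Lemma A.4 (Summing over classes).** *Suppose $|v_j|\le\sqrt2$, and put $p_j(x)=e^{v_j^\top x+b_j}/\sum_le^{v_l^\top x+b_l}$. Then*

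$$
\sum_{|I|=k}\ \sup_{|x|\le R}\ \prod_{i\in I}p_i(x)\le\frac{e^{3R\sqrt k}}{k!}.
$$

*Proof.* Each function $-\log p_j$ is convex, and its gradient has norm at most $2\sqrt2<3$. Fix a sequence $(j_1,\dots,j_k)\in[C]^k$ and put $\delta=R/(3\sqrt k)$. Define

$$
x_1=0,\qquad g_t=-\nabla\log p_{j_t}(x_t),\qquad x_{t+1}=x_t-\delta g_t .
$$

For $|x|\le R$, convexity and telescoping $|x_t-x|^2$ give

$$
\sum_{t=1}^k\log\frac{p_{j_t}(x)}{p_{j_t}(x_t)}\le\sum_{t=1}^kg_t^\top(x_t-x)\le\frac{R^2}{2\delta}+\frac{9k\delta}2=3R\sqrt k .
$$

The point $x_t$ depends only on $j_1,\dots,j_{t-1}$. Therefore the products $\prod_tp_{j_t}(x_t)$ sum to $1$ over all sequences. Each set $I$ of size $k$ accounts for $k!$ sequences, and the lemma follows. $\square$

We can now prove the main result.

**Proof of Theorem 4.1.** Let $v_j=(\mu_j,e_j)\in\mathbb R^d\times\mathbb R^C$, where $e_j$ is a standard basis vector. These vectors are linearly independent and have norm at most $\sqrt2$. Hadamard's inequality gives $\det G_I\le2^{|I|}$.

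Take $\Phi(u)=\Psi(u+b)$ and $w=(\beta z,\boldsymbol\epsilon)$. By Lemmas A.1 and A.2,

$$
\log\sum_je^{\beta\mu_j^\top z+b_j}=\mathbb E\,\Phi(Vw)=\Phi(0)+\sum_{I\ne\emptyset}\mathbb E\,T_I(w). \tag{5}
$$

Let $|I|=k$. The vectors $(0,e_j)$ with $j\notin I$ are orthogonal to $E_I$. Thus, for $|z|\le1$,

$$
|\Pi_Iw|\le\beta+\eta\sqrt k=r_k\sqrt k,\qquad r_k:=\beta/\sqrt k+\eta .
$$

Let $m_I$ be given by Lemma A.3 with $R=r_k\sqrt k$. Lemmas A.1 and A.4 give

$$
\sum_{|I|=k}\|m_I\|\le2^{k/2}\Big(\frac{2\pi e}k\Big)^{k/2}(r_k\sqrt k)^k\,4^k(k-1)!\,\frac{e^{3kr_k}}{k!}\le\frac1k\big(24\,r_ke^{3r_k}\big)^k .
$$

If $\beta/\sqrt k\le\eta$, then $r_k\le1/100$ and $24r_ke^{3r_k}\le1/4$. Otherwise $r_k\le400\beta^2/k$, and we use $24r_ke^{3r_k}\le\frac14e^{99r_k}$. In both cases,

$$
k\sum_{|I|=k}\|m_I\|\le4^{-k}e^{c\beta^2}. \tag{6}
$$

It remains to average over the noise. For $\zeta=\sum_{j\in I}a_jv_j\in E_I$,

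$$
\mathbb E\,e^{i\zeta^\top w}=\chi(\zeta)\,e^{i\xi(\zeta)^\top z},\qquad
\xi(\zeta)=\beta\sum_{j\in I}a_j\mu_j,\qquad
\chi(\zeta)=\prod_{j\in I}\mathbb Ee^{ia_j\epsilon}.
$$

Here $|\chi|\le1$, and Lemma A.1 gives

$$
|\xi(\zeta)|\,|\chi(\zeta)|\le\beta\sum_{j\in I}|a_j\,\mathbb Ee^{ia_j\epsilon}|\le c\beta k .
$$

Let $m$ be the sum over $I\neq\emptyset$ of the images of $\chi m_I$ under $\zeta\mapsto\xi(\zeta)$. By (5), it represents log-sum-exp with $a_0=\Phi(0)$. Summing (6) over $k$ proves both bounds. $\square$

### A.1 Extension: From the Representation to OOD Error

**Proof of Theorem 4.2.** The function $z\mapsto e^{i\xi^\top z}$ depends on one projection of $z$, has modulus $1$, and is $|\xi|$-Lipschitz. Hence

$$
|\mathbb E_Pe^{i\xi^\top z}-\mathbb E_Qe^{i\xi^\top z}|\le\min\{|\xi|\,\mathsf W(P,Q),\ 2\mathsf T(P,Q)\}. \tag{7}
$$

Integrate this against $|m|$, with $m$ from Theorem 4.1. The remaining part of $\ell_y$ is $-\beta\mu_y^\top z$, which contributes at most $\beta\min\{\mathsf W,2\mathsf T\}$. Since $\beta\le e^{\beta^2}$, the first inequality follows.

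Apply that inequality to $P^{e,y}$ and $P^{e',y}$, and average over $y$. This bounds $|\mathcal R^e-\mathcal R^{e'}|$ for all $e,e'\in\mathcal E_{\rm all}$, and hence bounds $\mathrm{err}$. The last claim follows from (1). $\square$

## B Lower Bound for Simplex Prototypes

We construct a signed measure on a torus inside the sphere. The loss gains a logarithm from each of $k$ circles, whereas in any one-dimensional projection all but one of these logarithms cancel.

For $s>0$, put $h_s(x)=\mathbf 1\{|x|>s\}/x$. Call a measure a *truncated Hilbert kernel* if its density is $\pm(h_s-h_{s'})$ for some $s,s'>0$.

**Lemma B.1.** *If $H,H'$ are truncated Hilbert kernels, then $\|H*H'\|\le4\pi^2$.*

*Proof.* By partial fractions, the Hilbert transform of $h_s$ is

$$
\frac1\pi\,\mathrm{p.v.}\!\int_{|t|>s}\frac{dt}{t(x-t)}=-\pi q_s(x),\qquad q_s(x)=\frac1{\pi^2x}\log\Big|\frac{x+s}{x-s}\Big| .
$$

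The function $q_s$ is nonnegative. It integrates to $1$, by the substitution $x\mapsto s^2/x$ and the identity $\int_0^1x^{-1}\log\frac{1+x}{1-x}\,dx=\pi^2/4$.

The Hilbert transform acts on $L^2$ by the Fourier multiplier $-i\operatorname{sgn}\xi$. Therefore $h_s*h_{s'}=-\pi^2q_s*q_{s'}$, which has $L^1$ norm $\pi^2$. Expanding $H*H'$ gives four such terms. $\square$

For $R\ge16$, let $\nu$ be the signed measure $dt/t$ on $\{1/R\le|t|\le1/4\}$. Its total integral is $0$, and $\|\nu\|\le2\log R$. Parametrize the unit circle by

$$
\gamma(t)=(\gamma_1(t),\gamma_2(t))=\frac{(2t,\,1-t^2)}{1+t^2}.
$$

**Lemma B.2.** *For every $\theta\in\mathbb R^2$, the image of $\nu$ under $t\mapsto\theta^\top(\gamma(t)-\gamma(0))$ has the form $H+E$, where $H$ is a truncated Hilbert kernel and $\|E\|\le c$.*

*Proof.* If $\theta=0$, the image is zero. Otherwise write $\theta=(a,b)$, so that the map is

$$
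f(t)=\frac{2t(a-bt)}{1+t^2}.
$$

Let $T=|a/b|\in[0,\infty]$. The part of $\nu$ on $T/4<|t|<4T$ has mass at most $2\log16$, and we put its image into $E$.

The rest of the support consists of an inner region, where $|t|\le T/4$, and an outer region, where $|t|\ge4T$. Each is empty or has the form $\{t_1\le|t|\le t_2\}$. Put $n=1$ on the inner region and $n=2$ on the outer region. Then $f'/f=n/t+\varepsilon(t)$, where

$$
\varepsilon(t)=-\frac b{a-bt}-\frac{2t}{1+t^2}\quad(n=1),\qquad
\varepsilon(t)=-\frac a{t(a-bt)}-\frac{2t}{1+t^2}\quad(n=2).
$$

The first terms are bounded in absolute value by $4/(3T)$ and $4T/(3t^2)$, respectively. Thus on either region $|t\varepsilon(t)|<1/2$ and $\int|\varepsilon|\le c$. It follows that $|f|$ is strictly increasing in $|t|$ on each half of the region. It also follows that we may replace $\nu$ there by $\frac{f'}{nf}\,dt$, with an error of bounded mass.

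The image of this replacement is $\frac{dx}{n|x|}$ on the interval between $f(t_1)$ and $f(t_2)$, minus the same measure on the interval between $f(-t_1)$ and $f(-t_2)$. On the region,

$$
(-1)^nf(-t)/f(t)\in[3/5,\,5/3].
$$

Moving each endpoint $f(-t_i)$ to $(-1)^nf(t_i)$ therefore costs total mass at most $2\log(5/3)$. After this change, the two intervals cancel if $n=2$, and they form a truncated Hilbert kernel if $n=1$. $\square$

**Proof of Theorem 4.3.** Write $\mathbb R^d=\mathbb R^C\times\mathbb R^C$. After an orthogonal transformation, we may take $\mu_j=\sqrt{C/k}\,(e_j-\mathbf 1/C,\ 0)$. Define

$$
z(t_1,\dots,t_C)=C^{-1/2}\big((\gamma_1(t_j))_{j\le C},\ (\gamma_2(t_j))_{j\le C}\big)\in S^{d-1}.
$$

Then $\beta(\mu_j-\mu_C)^\top z=R\gamma_1(t_j)-R\gamma_1(t_C)$. Choose $t_*\in(0,1/R]$ with $R\gamma_1(t_*)=1$. Let $\sigma$ be the image under $z$ of $\nu^{\otimes k}\otimes(\delta_0-\delta_{t_*})$. Its total integral is $0$.

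*The loss gap.* Put $S=\sum_{j\le k}e^{R\gamma_1(t_j)}$. The values of $\ell_C$ at $t_C=0$ and $t_C=t_*$ differ by

$$
\log(1+S)-\log(1+S/e)=\int_0^\infty\frac{e^{-a}-e^{-ea}}a\,(1-e^{-aS})\,da .
$$

Integrating against $\nu^{\otimes k}$ gives

$$
\int\ell_C\,d\sigma=-\int_0^\infty\frac{e^{-a}-e^{-ea}}a\,J(a)^k\,da,\qquad
J(a)=\int\exp\big(-ae^{R\gamma_1(t)}\big)\,\nu(dt).
$$

The integrand is nonnegative because $k$ is even. The function $\gamma_1$ is odd, and $R\gamma_1(t)\ge1$ on $[1/R,1/4]$. Hence, for $a\in[1/2,1]$,

$$
-J(a)\ge\big(e^{-1/e}-e^{-e/2}\big)\log(R/4)\ge\tfrac15\log R .
$$

Therefore

$$
\Big|\int\ell_C\,d\sigma\Big|\ge c\,\big(\tfrac15\log R\big)^k. \tag{8}
$$

*The projections.* For a unit vector $\theta$, the function $\theta^\top z$ is a sum of one function of each $t_j$. The projection of $\sigma$ is therefore a convolution

$$
(\delta_x-\delta_{x'})*\nu_1*\dots*\nu_k,\qquad |x-x'|\le\frac{|\gamma(t_*)-\gamma(0)|}{\sqrt C}\le\frac{2}{R\sqrt C}\le2\tau .
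$$

By Lemma B.2, each $\nu_j$ is a translate of $H_j+E_j$, with $\|E_j\|\le c$ and $\|H_j\|\le\|\nu\|+c\le c\log R$.

Expand $\nu_1*\dots*\nu_k$ into $2^k$ terms. In each term, pair off the Hilbert kernels and apply Lemma B.1. At most one kernel remains unpaired, so

$$
\|\nu_1*\dots*\nu_k\|\le c^k\log R .
$$

Thus the projection of $\sigma$ has mass at most $2c^k\log R$. Its integral against any $1$-Lipschitz function is at most $2\tau c^k\log R$.

Let $P$ and $Q$ be the positive and negative parts of $\sigma$, divided by their common mass. They are distinct by (8). Comparing (8) with the last two bounds proves the theorem, since the normalization cancels. $\square$

## C Dependence on the Number of Classes

When there are fewer than $\tau^{-2}$ classes, a direct argument improves the upper bound.

**Lemma C.1.** *Suppose there are $k+1$ prototypes, with $1\le k\le\beta^2$. Put $r=\beta/\sqrt k$ and $L=\log(er)$. Then*

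$$
|\mathbb E_P\ell_y-\mathbb E_Q\ell_y|\le\beta\,(cL)^k\,\mathsf W(P,Q).
$$

*Proof.* Write $\|f\|_A=\|m\|$ when $f$ is the Fourier transform of a measure $m$. Let $\|f\|_{A(U)}$ be the infimum of this norm over extensions of $f|_U$. These norms are submultiplicative and do not increase under composition with affine maps between the relevant domains.

*One variable.* Let $J$ be an interval of length at most $4r$. Multiply $\phi$ by a smooth cutoff at scale $r$ that equals $1$ on $J$. The product $\psi$ satisfies $\|\psi\|_1\le cr$ and $\|\psi'\|_1+\|\psi''\|_1\le c$. Thus $|\hat\psi(\xi)|\le c\min\{r,|\xi|^{-1},\xi^{-2}\}$, and so $\|\phi\|_{A(J)}\le cL$.

*One cube.* We have $\ell_y(z)=\Lambda(Mz)$. Here $\Lambda(u)=\log\sum_{j=0}^ke^{u_j}$ with $u_0=0$, and the $k$ rows of $M$ are the vectors $\beta(\mu_j-\mu_y)$ for $j\ne y$. Each row has norm at most $2\beta$.

Let $B$ be the unit ball of $\mathbb R^d$. For $n\in\mathbb Z^k$, let $U_n=rn+[-r,r]^k$, and let $\mathcal N$ be the set of $n$ for which $U_n$ meets $MB$. The identity

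$$
\partial_j\Lambda(u)=\int_0^\infty e^{-a}\prod_{0\le i\le k,\ i\ne j}\phi(u_i-u_j+\log a)\,da
$$

gives $\|\partial_j\Lambda\|_{A(U_n)}\le(cL)^k$. Moreover,

$$
\Lambda(u)=\Lambda(rn)+\sum_{j=1}^k(u_j-rn_j)\int_0^1\partial_j\Lambda\big(rn+t(u-rn)\big)\,dt .
$$

For $n\in\mathcal N$, we have $0\le\Lambda(rn)\le2\beta+r+\log(k+1)\le ckr$ and $\|u_j-rn_j\|_{A(U_n)}\le cr$. Hence $\|\Lambda\|_{A(U_n)}\le r(cL)^k$.

*Counting cubes.* For $n\in\mathcal N$, the disjoint cubes $rn+[0,r)^k$ lie within distance $2\beta$ of $MB$. They are therefore contained in the image of a ball of radius $\sqrt2$ under the block matrix $[M,\ 2\beta\,\mathrm{Id}]$. By Hadamard's inequality,

$$
|\mathcal N|\,r^k\le\kappa_k\det\big(2MM^\top+8\beta^2\,\mathrm{Id}\big)^{1/2}\le\kappa_k(4\beta)^k .
$$

Thus $|\mathcal N|\le17^k$.

*Patching.* Fix a smooth $\rho$ supported in $[-1,1]$ whose integer translates sum to $1$. Put $\rho_n(u)=\prod_j\rho(u_j/r-n_j)$. Then $\|\rho_n\|_A\le c^k$ and $\|\partial_j\rho_n\|_A\le c^k/r$.

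The function $\tilde\Lambda=\sum_{n\in\mathcal N}\rho_n\Lambda$ is smooth, has compact support, and equals $\Lambda$ on $MB$. The product rule gives $\|\partial_j\tilde\Lambda\|_A\le(cL)^k$. Since $|M^\top\xi|\le2\beta\sum_j|\xi_j|$, Fourier inversion represents $\ell_y(z)=\tilde\Lambda(Mz)$ on $B$ by a measure with first moment at most $\beta(cL)^k$. Now apply (7). $\square$

**Proof of Theorem 4.4.** Put $g(x)=x\log\log(16\beta^2/x)$. On $(0,\beta^2]$, this function is increasing and satisfies $g(x)\ge x$. We must show that $\log(\tau K(C,\tau))\asymp g(n)$, where $n=\min\{C,\beta^2\}$.

*Upper bound.* We may assume $\beta\ge1$. If $C\ge\beta^2$, Theorem 4.2 gives $\log(\tau K)\le c\beta^2\le c\,g(n)$. If $C<\beta^2$, Lemma C.1 gives

$$
\log(\tau K)\le c\max_{1\le k<C}g(k)\le c\,g(n).
$$

*Lower bound.* Let $c_1$ be the constant in Theorem 4.3. Choose an absolute $c_0\in(0,1/256]$ such that

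$$
c_1\log R\ge\sqrt{\log(16R^2)}\qquad\text{for all }R\ge c_0^{-1/2}.
$$

Put $\tau_0=\sqrt{c_0/2}$. For $\tau\le\tau_0$ and $C\ge3$, let $k$ be the largest even integer not exceeding $\min\{C-1,c_0\beta^2\}$. Then $k\ge2$ and $c_0n/3\le k\le n$. Theorem 4.3 applies with $R=\beta/\sqrt k\ge c_0^{-1/2}$, and gives

$$
\log\big(\tau K(C,\tau)\big)\ge\frac{k-1}2\log\log\frac{16\beta^2}k\ge\frac{c_0}{12}\,g(n).\qquad\square
$$
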